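# A Liu-Storey-type conjugate gradient method admits nonconvergent Wolfe runs on every periodic Morse function of several variables, with application in motion control

Claude

*Autonomous unpublished manuscript*

**Mathematics Subject Classification:** 65K05, 90C26, 90C52

**Keywords:** Unconstrained optimization; Conjugate gradient method; Wolfe line search; Periodic objective; Inverse kinematics

## Abstract

The analysis of the Liu-Storey-type method NMLS assumes a bounded level set, yet its motion control objective is periodic in the joint angles. We ask which periodic objectives are safe under the Wolfe line search. Let $f\in C^2$ be periodic in $n\ge2$ variables, with a nondegenerate local minimizer $x^*$. Every point with a value above $f(x^*)$ and rationally independent partial derivatives starts a run whose gradients stay bounded away from zero. Its steps are local minimizers along the search lines, and they satisfy the strong Wolfe conditions for all sufficiently small Armijo constants. If $f$ also has a nondegenerate critical point above $f(x^*)$, such runs exist for all Wolfe constants from an open set of starting points. If in addition $n=2$ and the Armijo constant is below $1/9$, there is one with bounded steps. These are also runs of the PRP+ and Hager-Zhang methods and, for $n=2$, of BFGS. In particular, a two-joint arm can spin forever without approaching a target in the interior of its workspace. The results concern admissible steps, not a particular line search code.

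## 1. Introduction

This paper examines conjugate gradient (CG) methods when the unknowns are angles. Consider

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

and iterates $x_{k+1}=x_k+s_k$, $s_k=\alpha_kd_k$. We write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. The standard Wolfe conditions, with $0<\vartheta<\sigma<1$, are

$$f(x_k)-f(x_{k+1})\ge-\vartheta g_k^Ts_k,\tag{2}$$

$$g_{k+1}^Ts_k\ge\sigma g_k^Ts_k.\tag{3}$$

The strong version replaces (3) by $|g_{k+1}^Ts_k|\le\sigma|g_k^Ts_k|$. An alternative is the Armijo-like rule (Grippo and Lucidi, 1997), which backtracks until

$$f(x_k)-f(x_{k+1})\ge\vartheta\|s_k\|^2.\tag{4}$$

Abubakar et al. (2022) proposed the NMLS method, a modification of the method of Liu and Storey (1991). They analyzed it under (2)-(3) and under (4), assuming a bounded level set, and applied it to a two-joint planar arm. The objective of that application is $2\pi$-periodic, so all of its nonempty level sets are unbounded.

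This may look harmless, since the configuration space is compact and the gradient is bounded and Lipschitz continuous. The method of Dai and Yuan (1999) does converge on such functions under (2)-(3). However, with exact steps NMLS is the nonnegative Polak-Ribière-Polyak method (PRP+), and the convergence proof of Gilbert and Nocedal (1992) for PRP+ uses boundedness to exclude long, nearly straight stretches of iterates. We therefore ask: *on which periodic objectives do the Wolfe conditions guarantee that NMLS converges?*

Earlier nonconvergence results construct an objective to fit a prescribed orbit. Powell (1984) did this for the untruncated PRP method, Dai (2002, 2013) and Mascarenhas (2014) for BFGS, and Liu et al. (2026) for DFP. The closest work is that of Diao (2026). For each pair of Wolfe constants he builds a smooth function on $\mathbb R^2$, bounded below, and one starting point from which BFGS and the Hestenes-Stiefel method escape to infinity. His gradients alternate in direction while the turning angles halve. His CG parameters are positive, so his example also shows that PRP+ needs some boundedness hypothesis.

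Our runs have the same alternating pattern, but here the objective is given and cannot be adjusted. We show that **no periodic Morse function of two or more variables is safe, whatever the Wolfe constants**, and that failure is possible from an open set of starting points. For analytic Morse functions it is possible from almost every starting point, with $\vartheta$ depending on the point. To our knowledge, no earlier result gives nonconvergence of these methods on every member of a generic class of objectives. The main tool is a feedback rule that steers the search direction toward a Diophantine vector. The search lines then fill the torus quickly enough to supply every gradient that the rule requests.

Unlike Diao's steps, ours are not first local minimizers along the search rays, and they may pass over lower values of $f$. Section 2 contains the algorithm and the proofs, Section 3 gives examples including the arm, and Section 4 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb L=2\pi\mathbb Z^n$, $m$ denotes an integer vector, and $|m|=\max_j|m_j|$.

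## 2. Algorithm and theoretical results

NMLS takes $d_k=-g_k$ if $k=0$ or $g_k^Ty_{k-1}\le0$. Otherwise, provided $g_k^Td_{k-1}\le0$, it takes

$$d_k=-g_k+\frac{g_k^Ty_{k-1}}{-g_{k-1}^Td_{k-1}}\,d_{k-1}.\tag{5}$$

A third formula, containing a parameter $t\ge0$, applies when $g_k^Td_{k-1}>0$. It is never used below, so our results hold for every $t$.

> **Algorithm 1: NMLS with exact steps**
>
> **Step 1.** Stop if $g_k=0$. Otherwise compute the NMLS direction $d_k$.
>
> **Step 2.** Choose $\alpha_k>0$ with $\nabla f(x_k+\alpha_kd_k)^Td_k=0$.
>
> **Step 3.** Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

Exact steps satisfy (3) and its strong version for every $\sigma$. For $\gamma\ne0$ write $\gamma^\dagger=\gamma/\|\gamma\|^2$, and put

$$h_k=g_k^\dagger,\qquad e_k=\frac{d_k}{\|g_k\|^2},\qquad\tau_k=-g_k^Ts_k.$$

**Lemma 2.1.** *In Algorithm 1 we have $e_0=-h_0$, $g_k^Te_k=-1$ and $s_k=\tau_ke_k$. Moreover, $g_{k+1}^Ty_k>0$ if and only if $b_{k+1}:=1-h_{k+1}^Tg_k>0$, and in that case*

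$$e_{k+1}=b_{k+1}e_k-h_{k+1},\qquad h_{k+1}\perp e_k.\tag{6}$$

**Proof.** Exactness gives $g_k^Td_k=-\|g_k\|^2$. Also $b_{k+1}=g_{k+1}^Ty_k/\|g_{k+1}\|^2$. Now divide (5), at index $k+1$, by $\|g_{k+1}\|^2$. □

We call an infinite run of Algorithm 1 a **runaway** if:

- each $\alpha_k$ is a nondegenerate local minimizer of $\alpha\mapsto f(x_k+\alpha d_k)$, and each $b_{k+1}$ is positive;
- $\inf_k\|g_k\|>0$;
- every coordinate of $x_k$ tends to $+\infty$ or $-\infty$.

Its **ratio** is $\inf_k\,(f(x_k)-f(x_{k+1}))/\tau_k$. A runaway satisfies the strong Wolfe conditions whenever $\vartheta$ does not exceed its ratio.

**Remark 2.2.** Along a runaway, the LS, PRP and Hestenes-Stiefel parameters coincide and are positive. The same iterates are therefore generated by these methods, by their nonnegative truncations, and by the methods of Hager and Zhang (2005) and Zhang et al. (2006). For $n=2$, there is only one descent ray orthogonal to $y_k$. Hence BFGS, DFP and limited-memory BFGS, started from the identity matrix, also generate these iterates. This last observation is standard (Dai, 2002; Diao, 2026).

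**Assumption 2.3.** We have $n\ge2$, $f\in C^2(\mathbb R^n)$ is $\mathbb L$-periodic, and $f$ has a local minimizer $x^*$ with $A=\nabla^2f(x^*)$ positive definite. We normalize $f(x^*)=0$.

This assumption holds for the rest of the section. For small $r>0$, the gradient map has a $C^1$ inverse $Z$ near the ball $\|\gamma\|\le4r$, with $Z(0)=x^*$ and $\nabla^2f(Z(\gamma))$ positive definite. Put $F=f\circ Z$. Then $\nabla F(\gamma)=\nabla^2f(Z(\gamma))^{-1}\gamma$. Thus $F$ increases strictly along rays from the origin, and

$$F(\gamma)=\tfrac12\gamma^TA^{-1}\gamma+o(\|\gamma\|^2).\tag{7}$$

The first tool says that a nonresonant line has a local minimizer with nearly any prescribed small gradient orthogonal to it. It rests on a quantitative form of Kronecker's theorem, for which the Fourier argument is classical (Bohr and Jessen, 1932).

**Lemma 2.4.** *There are constants $C_1,N_0$ with the following property. Let $N\ge N_0$ be an integer, let $x,e\in\mathbb R^n$, and suppose that*

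$$\kappa:=\min_{0<|m|\le N}|m^Te|>0.$$

*For every $\gamma\perp e$ with $\|\gamma\|\le2r$, the function $\tau\mapsto f(x+\tau e)$ has a nondegenerate local minimizer $\tau>0$ such that, with $g=\nabla f(x+\tau e)$,*

$$x+\tau e\in Z(g)+\mathbb L,\qquad\|g-\gamma\|\le C_1N^{-1/3},\qquad\tau\le\frac{C_1N^n}{\kappa},\qquad\|\tau e\|\ge1.$$

**Proof.** Let $\Psi(w)=\prod_j\cos^{2N}(w_j/2)$. Its Fourier coefficients are nonnegative, vanish for $|m|>N$, and sum to one. Its constant coefficient is at least $(2N+1)^{-n}$. With $T=4(2N+1)^n/\kappa$, the mean of $\Psi(x+\tau e-Z(\gamma))$ over $\tau\in[T,2T]$ is therefore at least

$$(2N+1)^{-n}-\frac2{\kappa T}=\frac12(2N+1)^{-n}.$$

If $w$ has maximum-norm distance at least $N^{-1/3}$ from $\mathbb L$, then $\Psi(w)\le\exp(-N^{1/3}/4)$. For large $N$ this is below the mean. So for some $\tau\in[T,2T]$ the point $x+\tau e$ lies within $\sqrt nN^{-1/3}$ of $Z(\gamma)+\mathbb L$.

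At that point the slope of $f$ along $e/\|e\|$ is $O(N^{-1/3})$, because $\gamma\perp e$. The curvature is bounded below by a positive constant in a neighborhood of fixed size. Hence the line has a nondegenerate local minimizer within distance $O(N^{-1/3})$. Since $\kappa\le\|e\|$, we have $T\|e\|\ge4$, so this minimizer has $\tau\in[T/2,3T]$. □

Lemma 2.4 gives short enough steps only while $e_k$ avoids resonances, and each step changes $e_k$. The next lemma controls these changes. A **chain** is a sequence of pairs $(g_k,e_k)$ that satisfies $g_k^Te_k=-1$ and (6) with $b_{k+1}>0$. It need not come from a run.

**Lemma 2.5.** *If $r$ is small enough, then for each $r'\in(0,r)$ there are constants $c,C,M_0>0$ with the following property. Suppose that*

$$g_1^Te_1=-1,\qquad r'\le\|g_1\|\le r,\qquad\|e_1\|\ge M_0.$$

*Then there is a vector $z$ with*

$$\|z-e_1\|\le C,\qquad|m^Tz|\ge c|m|^{-n}\quad(m\ne0),\tag{8}$$

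*and there is a rule that proposes, at each stage $k$, a target $\gamma_{k+1}\perp e_k$ with $\|\gamma_{k+1}\|\le2r$. Whenever each $g_{k+1}\perp e_k$ is chosen within $ck^{-2}$ of its target, (6) produces a chain satisfying*

$$\tfrac12\|g_1\|\le\|g_k\|\le2\|g_1\|,\qquad F(g_k)-F(g_{k+1})\ge ck^{-2},\tag{9}$$

$$\|e_k-\lambda_kz\|\le C\quad\text{for some }\lambda_k\ge\tfrac12(3/2)^{k-1}.\tag{10}$$

**Proof.** Dividing $f$ by $\|g_1\|$ preserves (6) and changes the constants by factors controlled by $r$ and $r'$. So we assume $\|g_1\|=1$. Implied constants depend only on $f,r,r'$.

*Step 1: a contraction.* Given $h,W,W'$, the equation

$$(1-\tilde h^Th^\dagger)W-\tilde h=W'\tag{11}$$

has, when the denominator below is nonzero, the unique solution

$$\tilde h=\Phi(h,W,W'):=\frac{1+W'^Th^\dagger}{1+W^Th^\dagger}\,W-W'.$$

Let $w$ be a unit vector. For $W=-w/3$ and $W'=w/3$, the quotient equals $(3+\zeta)/(3-\zeta)$ with $\zeta=w^Th^\dagger$, and its derivative at $\zeta=1$ is $3/2$. Therefore $\|\partial_h\Phi\|=1/2$ at $(w,-w/3,w/3)$. By continuity there are absolute constants $\delta\in(0,1/100)$ and $C_0\ge1$ such that

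$$\|\Phi(h,W,W')-\Phi(\hat h,\hat W,W')\|\le\tfrac35\|h-\hat h\|+C_0\|W-\hat W\|\tag{12}$$

whenever all arguments are within $\delta$ of the corresponding entries of $(w,-w/3,w/3)$.

*Step 2: a reference sequence.* For a unit vector $v$ and a constant $a>0$, put $v_k=(-1)^{k-1}v$ and define $G_k>0$ by

$$F(G_kv_k)=F(v)-a(1-1/k).$$

In particular $G_1=1$. The leading term in (7) is even. So, by taking first $r$ and then $a$ small, we can make $\sup_{k,v}|G_k-1|$ smaller than any prescribed absolute constant. Set

$$\bar h_k=\frac{v_k}{G_k},\qquad\bar b_{k+1}=1+\frac{G_k}{G_{k+1}},\qquad\bar W_k=\sum_{j>k}\frac{\bar h_j}{\bar b_{k+1}\cdots\bar b_j}.$$

Then $\bar W_{k+1}=\bar b_{k+1}\bar W_k-\bar h_{k+1}$, that is,

$$\bar h_{k+1}=\Phi(\bar h_k,\bar W_k,\bar W_{k+1}).\tag{13}$$

If all $G_k$ were equal to one, we would have $\bar W_k=-v_k/3$. We can thus fix $r$ and $a$ so that $\bar h_k$ and $\bar W_k$ lie within $\delta/2$ of $v_k$ and $-v_k/3$, respectively. By the implicit function theorem, $G_k$ is Lipschitz in $v$, uniformly in $k$. Hence $\bar W_1=\bar W_1(v)$ is Lipschitz in $v$.

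Put $\varepsilon_k=\varepsilon(k+9)^{-2}$, so that $\varepsilon_{k+1}\ge\frac45\varepsilon_k$. Fix $\varepsilon$ so small that $\varepsilon_1\le\delta/2$ and

$$\|h-\bar h_k\|\le\varepsilon_k\quad\Longrightarrow\quad|F(h^\dagger)-F(G_kv_k)|\le\frac a{8k^2}.\tag{14}$$

*Step 3: the choice of $z$ and $v$.* Consider the ball of radius $\eta\le1/2$ about $e_1-\bar W_1(g_1)$. The slab $|m^Tz|<c|m|^{-n}$ occupies a fraction $O(c|m|^{-n-1}/\eta)$ of it. These fractions sum to less than one if $c/\eta$ is small. So the ball contains a vector $z$ satisfying (8), with $\|z-e_1\|\le1$.

Let $\Pi$ be the orthogonal projection onto $z^\perp$. Take $v=\Pi g_1/\|\Pi g_1\|$ in Step 2, and write

$$e_k=\lambda_kz+W_k,\qquad W_k=\Pi e_k.$$

Since $|g_1^Tz|\le2$, we have $\|v-g_1\|=O(1/M_0)$. Since $W_1=\Pi(e_1-z)$ and $\bar W_1(v)\perp z$, we also have $\|W_1-\bar W_1(v)\|=O(\eta+1/M_0)$. For small $\eta$ and large $M_0$, the following bounds therefore hold at $k=1$:

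$$\|h_k-\bar h_k\|\le\varepsilon_k,\qquad\|W_k-\bar W_k\|\le\frac{\varepsilon_k}{10C_0},\qquad\lambda_k\ge\tfrac12(3/2)^{k-1}.\tag{15}$$

*Step 4: the rule.* Assume (15) at index $k$, and put $h^\circ=\Phi(h_k,W_k,\bar W_{k+1})$. This vector lies in $z^\perp$. By (12) and (13),

$$\|h^\circ-\bar h_{k+1}\|\le\tfrac7{10}\varepsilon_k.$$

Define $\gamma_{k+1}$ as the orthogonal projection of $(h^\circ)^\dagger$ onto $e_k^\perp$. We have $e_k^Th^\circ=W_k^Th^\circ=O(1)$ and $\|e_k\|\ge\lambda_k\|z\|$, so the projection moves $(h^\circ)^\dagger$ by $O((2/3)^k/M_0)$. For large $M_0$ and small $c$, independently of $k$, every permitted $g_{k+1}$ thus satisfies

$$\|h_{k+1}-h^\circ\|\le\frac{\varepsilon_k}{40C_0}.$$

This gives the first bound in (15) at index $k+1$, and also $b_{k+1}\ge1.9$. Now project (6) by $\Pi$ and subtract equation (11) for $h^\circ$:

$$\|W_{k+1}-\bar W_{k+1}\|\le(1+\|g_k\|\|W_k\|)\|h_{k+1}-h^\circ\|\le\frac{\varepsilon_k}{20C_0}\le\frac{\varepsilon_{k+1}}{10C_0}.$$

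Finally, $\lambda_{k+1}\ge1.9\lambda_k-2/\|z\|\ge\frac32\lambda_k$ once $\|z\|\ge10$. So (15) holds for all $k$.

This proves (10) and the first part of (9). By (14),

$$F(g_k)-F(g_{k+1})\ge\frac a{k(k+1)}-\frac a{4k^2}\ge\frac a{4k^2},$$

which is the second part. □

We now fix $r$ as in Lemma 2.5.

**Lemma 2.6.** *For each $r'\in(0,r)$ there are constants $N_*,M_*$ with the following property. Suppose that $r'\le\|g_1\|\le r$, $x_1\in Z(g_1)+\mathbb L$, $g_1^Te_1=-1$, and*

$$|m^Te_1|>M_*\qquad(0<|m|\le N_*).\tag{16}$$

*Then Algorithm 1 can be continued from $x_1$, with $d_1=\|g_1\|^2e_1$, as a runaway of ratio at least one.*

**Proof.** Take $M_*\ge M_0$, so that Lemma 2.5 applies. Put $N_k=\lceil Kk^6\rceil$, where the constant $K\ge N_0$ is so large that $C_1N_k^{-1/3}\le ck^{-2}$. At stage $k$ we apply Lemma 2.4 with $N=N_k$ and the target $\gamma_{k+1}$. This gives a permitted $g_{k+1}$ with $\tau_k\le ck^{-2}$, provided that

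$$|m^Te_k|\ge C_1N_k^nk^2/c\qquad(0<|m|\le N_k).\tag{17}$$

For these $m$, (10) yields

$$|m^Te_k|\ge\tfrac12(3/2)^{k-1}|m^Tz|-C\sqrt nN_k.$$

By (8), $|m^Tz|\ge cN_k^{-n}$. Since $N_k$ grows polynomially, (17) holds for all $k\ge k_0$, where $k_0$ depends only on the constants.

Set $N_*=N_{k_0}$. For $k<k_0$, (8) and (16) give $|m^Tz|\ge M_*-C\sqrt nN_*$. So (17) holds for these $k$ as well if $M_*$ is large.

The construction therefore continues indefinitely. By (9), $\|g_k\|\ge r'/2$ and $f(x_k)-f(x_{k+1})\ge ck^{-2}\ge\tau_k$. Lastly, $\|s_k\|\ge1$ and $s_k/\|s_k\|\to z/\|z\|$, and no component of $z$ vanishes. Hence every coordinate of $x_k$ diverges. □

We can now prove the main result. Call a vector $e$ **irrational** if $m^Te\ne0$ for all $m\ne0$.

**Theorem 2.7.** *Let Assumption 2.3 hold.*

*(a) If $f(x_0)>f(x^*)$ and $\nabla f(x_0)$ is irrational, then $x_0$ starts a runaway of positive ratio. If $f$ is analytic and $x^*$ is a global minimizer, this covers almost every $x_0$.*

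*(b) For every $\Delta>0$ there are $N,M$ such that each $x_0$ satisfying*

$$f(x_0)>f(x^*)+\Delta,\qquad|m^Tg_0|>M\|g_0\|^2\quad(0<|m|\le N)\tag{18}$$

*starts a runaway of ratio at least one. The set (18) is open. It has Lebesgue density one at every nondegenerate critical point with value above $f(x^*)+\Delta$.*

**Proof.** *Part (b).* Choose $r'\le r/4$ so that $F<\Delta/2$ on the ball of radius $3r'$. Take $N\ge\max\{N_0,N_*\}$ with $C_1N^{-1/3}\le r'$. Condition (18) says that $|m^Te_0|>M$ for $0<|m|\le N$.

Apply Lemma 2.4 with any $\gamma\perp e_0$ of norm $2r'$. We obtain $x_1\in Z(g_1)+\mathbb L$ with $r'\le\|g_1\|\le3r'$. For large $M$,

$$\tau_0\le C_1N^n/M\le\Delta/2<f(x_0)-f(x_1).$$

Since $g_1\perp g_0$, we have $b_1=1$ and $e_1=e_0-h_1$. As $\|h_1\|\le1/r'$, condition (16) holds for large $M$, and Lemma 2.6 applies.

Near a nondegenerate critical point, $\nabla f$ is a $C^1$ diffeomorphism. In the ball $\|g_0\|\le\varrho$, the gradients excluded by (18) lie in finitely many slabs of width $O(\varrho^2)$. Their relative volume is $O(\varrho)$, which proves the density claim.

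*Part (a).* We first build a finite chain starting from $(g_0,e_0)$, and then follow it by an actual run.

For a fixed pair $(g_k,e_k)$, the map $h\mapsto(1-h^Tg_k)e_k-h$ is an affine bijection from $e_k^\perp$ onto the hyperplane $\{e:g_k^Te=-1\}$. This hyperplane misses the origin, so irrational vectors are dense in it. An arbitrarily small change of $g_{k+1}$ within $e_k^\perp$ therefore makes $e_{k+1}$ irrational. We make such a change at every stage.

Choose

$$0<f_-<f_+<\min\Big\{f(x_0),\ \min_{\|\gamma\|=r/2}F(\gamma)\Big\},$$

and choose $r'$ so that $F<f_-$ on the ball of radius $2r'$. Take any $g_1\perp e_0$ with $f_-<F(g_1)<f_+$. Then $b_1=1$.

For $k\ge1$, (6) shows that $g_k$ is not parallel to $e_k$. So we can pick $g_{k+1}\perp e_k$ with

$$g_{k+1}^Tg_k<0,\qquad f_-<F(g_{k+1})<F(g_k).$$

These vectors satisfy $2r'<\|g_k\|<r/2$. Moreover $b_{k+1}\ge1$, so $\|e_{k+1}\|^2\ge\|e_k\|^2+4/r^2$. After finitely many stages, $\|e_k\|\ge M_0$.

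From there we follow the rule of Lemma 2.5. Then $r'<\|g_k\|<r$, and (8) and (10) give $|m^Te_k|\to\infty$ for each $m\ne0$. Stop at an index $J$ at which $e_J$ satisfies (16). We have obtained a chain with all $e_k$ irrational and

$$f(x_0)>F(g_1)>\dots>F(g_J).$$

Call a pair $(g,e)$ with $g^Te=-1$ *good* if every point of $Z(g)+\mathbb L$, with direction $\|g\|^2e$, can be continued as a runaway of positive ratio. By Lemma 2.6, all pairs near $(g_J,e_J)$ are good.

Suppose that all pairs near $(g_{k+1},e_{k+1})$ are good, where $k\ge1$. By continuity there is $\eta>0$ with the following property. If $(g,e)$ is within $\eta$ of $(g_k,e_k)$, and $g'\perp e$ is within $\eta$ of $g_{k+1}$, then $F(g')<F(g)$ and (6) produces a good pair with a positive coefficient $b$.

Fix $N\ge N_0$ with $C_1N^{-1/3}<\eta/2$. Since $e_k$ is irrational, every $e$ close enough to $e_k$ has $\kappa>0$ in Lemma 2.4. That lemma, applied to the projection of $g_{k+1}$ onto $e^\perp$, supplies a step with such a gradient $g'$. Hence all pairs near $(g_k,e_k)$ are good.

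By backward induction, all pairs near $(g_1,e_1)$ are good. One more application of the same argument, at $x_0$ with the irrational vector $e_0$, gives the runaway.

Finally, $m^T\nabla f\not\equiv0$ for $m\ne0$, because $A$ is nonsingular. If $f$ is analytic, the zero sets of these functions and of $f-f(x^*)$ are null. □

The steps in Theorem 2.7 may be unbounded. In two variables they can be kept bounded.

**Theorem 2.8.** *Let Assumption 2.3 hold with $n=2$, and let $f$ have a nondegenerate critical point $\hat x$ with $f(\hat x)>f(x^*)$. For each $\vartheta\in(0,1/9)$ there is a runaway of ratio at least $\vartheta$ with $\sup_k\|s_k\|<\infty$. Modulo $\mathbb L$, it approaches a cycle of two nonstationary points.*

*If $x^*$ is the only global minimizer modulo $\mathbb L$, we can also arrange that, for some $\Lambda$ and all $k\ge1$, $x_{k+1}$ is the unique minimizer of $f$ on the segment of length $\Lambda$ from $x_k$ along $d_k$.*

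**Proof.** *Step 1: the limiting line.* For a large odd integer $q$, put

$$Q=2\pi(q,2),\qquad P=\pi(q-1,2),\qquad u=\frac Q{\|Q\|},\qquad v=\frac{(-2,q)}{\sqrt{q^2+4}}.$$

Then $P,Q\in\mathbb L$ and $v^T\mathbb L=\omega\mathbb Z$, where $\omega=v^TP=2\pi/\sqrt{q^2+4}$.

For a small level $\bar f>0$, define $G_0,G_1>0$ by $F(G_0v)=F(-G_1v)=\bar f$. The width $v^T(Z(G_0v)-Z(-G_1v))$ is continuous in $\bar f$ and comparable to $\bar f^{1/2}$, uniformly in $v$. Choose $\bar f$ so that this width equals $\omega$. The points

$$\bar x_{2j}=Z(G_0v)+jQ,\qquad\bar x_{2j+1}=Z(-G_1v)+P+jQ$$

then lie on one line, with $\bar x_{k+1}-\bar x_k=\ell_ku$ and $\ell_k=\|Q\|/2+O(1)$. Extending $G_k$ with period two, we have $\nabla f(\bar x_k)=(-1)^kG_kv$. As $q\to\infty$,

$$\bar f\to0,\qquad G_0\to0,\qquad G_1/G_0\to1,\qquad\ell_1/\ell_0\to1.$$

*Step 2: orbits approaching the line.* For $x$ near $\bar x_k$ and a unit vector $w$ near $u$, use the coordinates

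$$\xi=v^T(x-\bar x_k),\qquad\zeta=v^Tw,\qquad p=-\nabla f(x)^Tw.$$

These are $C^1$ coordinates because $u^T\nabla^2f(\bar x_k)u>0$. Let $x'$ be the local minimizer near $\bar x_{k+1}$ on the line $x+\mathbb Rw$. With $g=\nabla f(x)$ and $g'=\nabla f(x')$, let $w'$ be the unit vector along

$$w-\frac{p\,g'}{g'^T(g'-g)}.$$

For $p>0$ this is the step (6), with $e_k=w/p$. The map $(x,w)\mapsto(x',w')$ is $C^1$, fixes the origin of the coordinates, and preserves the sign of $p$. Its linear part is

$$\xi'=\xi+\ell_k\zeta,\qquad\zeta'=\zeta+\frac{(-1)^kp}{G_0+G_1},\qquad p'=a_kp,\qquad a_k=\frac{G_{k+1}}{G_0+G_1}.$$

The two-step map at $\bar x_1$, taken modulo $Q$, thus has eigenvalues $1$, $1$ and $a_0a_1\in(0,1/4]$.

We use the strong stable manifold theorem (Shub, 1987, Theorem III.7) in the following form. Suppose that a $C^1$ local diffeomorphism has a fixed point with one simple eigenvalue in $(0,1)$ and all other eigenvalues of modulus at least one. Then there is a forward invariant $C^1$ curve, tangent to the corresponding eigenvector, on which all orbits converge to the fixed point.

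Here the curve can be parametrized by $p_1$, and we take $p_1>0$. Its orbits satisfy

$$(\xi_k,\zeta_k)=(-1)^kp_k(X_k,Y_k)+o(p_k),$$

uniformly in $k$ as $p_1\to0$. The coefficients form the unique two-periodic solution of

$$-a_kY_{k+1}=Y_k+\frac1{G_0+G_1},\qquad-a_kX_{k+1}=X_k+\ell_kY_k.$$

As $q\to\infty$ we have $a_k\to1/2$, and hence

$$G_0Y_k\to-\frac13,\qquad\frac{G_0X_k}{\ell_0}\to\frac29.$$

Taylor's formula at $\bar x_k$ gives $f(x_k)-\bar f=G_kX_kp_k+o(p_k)$. Also $\tau_k=\ell_kp_k+o(p_k)$. Therefore

$$\frac{f(x_k)-f(x_{k+1})}{\tau_k}=\frac{G_kX_k-a_kG_{k+1}X_{k+1}}{\ell_k}+o(1).$$

The fraction on the right tends to $\frac29-\frac19=\frac19$ as $q\to\infty$. So, for large $q$ and then small $p_1$, all steps with $k\ge1$ satisfy (2).

*Step 3: the starting point.* Take $(x_1,w_1)$ on the curve, and put

$$e_1=w_1/p_1,\qquad e_0=e_1+h_1,\qquad g_0=-e_0^\dagger.$$

Then $e_0=-h_0$, $g_1\perp e_0$ and $b_1=1$, so (6) holds at $k=0$. As $p_1\to0$,

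$$g_0\to0,\qquad u^Te_0\to+\infty,\qquad v^Te_0\to-\nu,$$

where $\nu=Y_1+1/G_1$. Note that $G_0\nu\to2/3$ as $q\to\infty$.

Translate $\hat x$ by a lattice vector so that $\hat\xi=v^T(\hat x-\bar x_1)\in[\omega,2\omega)$. Let $\hat x(p_1)$ be the point near $\hat x$ with gradient $g_0$. We seek $x_0=\hat x(p_1)-jQ$, with $j\in\mathbb Z$, such that $x_1-x_0=\tau_0e_0$.

The $v$-component of this equation determines $\tau_0$, independently of $j$, as a continuous function of $p_1$ with limit $\hat\xi/\nu>0$. The $u$-component reads

$$\tau_0u^Te_0-u^T(x_1-\hat x(p_1))=j\|Q\|.$$

The left side is continuous and tends to $+\infty$ as $p_1\to0$. The equation therefore has solutions $(p_1,j)$ with $p_1$ arbitrarily small.

For large $q$ we have $\hat\xi/\nu<f(\hat x)-\bar f$, so the first step also satisfies (2). Since $\|s_k\|-\ell_k\to0$, the steps are bounded.

*Step 4: the last assertion.* Suppose that $x^*$ is the only global minimizer modulo $\mathbb L$. For large $q$, the set $\{f\le\bar f\}$ consists of the lattice translates of a strictly convex body of width $\omega$ in the direction $v$. Hence $f\ge\bar f$ on the limiting line, with equality only at the points $\bar x_k$.

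Take $\Lambda=3\|Q\|/4$. For small $p_1$, any minimizer on the stated segment lies near $\bar x_k$ or near $\bar x_{k+1}$. Near $\bar x_k$, convexity along the line gives $f\ge f(x_k)-O(p_k^2)$, whereas $f(x_{k+1})\le f(x_k)-\vartheta p_k\|s_k\|$. Near $\bar x_{k+1}$, the unique minimizer is $x_{k+1}$. □

The dependence of the ratio on $x_0$ in Theorem 2.7(a) cannot be removed. The proof uses an angle bound of the kind introduced by Polak and Ribière (1969).

**Proposition 2.9.** *Let $x^*$ in Assumption 2.3 be a global minimizer, and fix $\vartheta>0$. Every run of Algorithm 1 that satisfies (2) and starts close enough to $x^*$ reaches $x^*$ or converges to it.*

**Proof.** Let $\mu I\preceq\nabla^2f\preceq LI$ on a ball $B$ about $x^*$. We show by induction that $x_k\in B$ and $\|g_k\|\|e_k\|\le L/\mu$. This is clear for $k=0$.

Assume it at index $k$. Then $\|g_k\|^2\ge2\mu f(x_k)$, and (2) gives $\tau_k\le f(x_k)/\vartheta$. So both $\|x_k-x^*\|$ and $\|s_k\|=\tau_k\|e_k\|$ are $O(f(x_0)^{1/2})$, uniformly in $k$. Hence $x_{k+1}\in B$ if $x_0$ is close enough to $x^*$.

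After a restart, $\|g_{k+1}\|\|e_{k+1}\|=1$. Otherwise (6), the identity $y_k^Te_k=1$ and Bessel's inequality give

$$\|g_{k+1}\|^2\|e_{k+1}\|^2=\frac{(g_{k+1}^Ty_k)^2}{\|g_{k+1}\|^2}\|e_k\|^2+1\le\|y_k\|^2\|e_k\|^2=\frac{\|y_k\|^2\|s_k\|^2}{(y_k^Ts_k)^2}\le\frac{L^2}{\mu^2}.$$

This completes the induction. Finally, $1=y_k^Te_k\le L\tau_k\|e_k\|^2$ yields $\tau_k\ge\mu^2\|g_k\|^2/L^3$. By (2), $\sum_k\tau_k<\infty$, so $g_k\to0$ and $x_k\to x^*$. □

## 3. Examples

A periodic Morse function is a periodic $C^2$ function all of whose critical points are nondegenerate. Its global minimum and maximum are then nondegenerate, so Theorem 2.7 applies whenever $n\ge2$, and Theorem 2.8 applies when $n=2$.

The simplest example is $\sum_{j=1}^n(1-\cos\theta_j)$. It is separable and analytic, and all its local minimizers are global. Nevertheless, for $n\ge2$, almost every point starts a runaway of positive ratio.

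### 3.1. Application in motion control

For a two-joint planar arm with rod lengths $l_1,l_2>0$ and target $r_d$, the objective is

$$f(\theta)=\frac12\left\|\,l_1\begin{bmatrix}\cos\theta_1\\ \sin\theta_1\end{bmatrix}+l_2\begin{bmatrix}\cos(\theta_1+\theta_2)\\ \sin(\theta_1+\theta_2)\end{bmatrix}-r_d\right\|^2.\tag{19}$$

**Corollary 3.1.** *Suppose that $|l_1-l_2|<\|r_d\|<l_1+l_2$. Then NMLS applied to (19) has strong Wolfe runs in which both joint angles diverge and the position error stays bounded away from zero. Such runs exist:*

*(i) from almost every initial posture, for all sufficiently small $\vartheta$ depending on the posture;*

*(ii) from a nonempty open set of postures, for all $0<\vartheta<\sigma<1$;*

*(iii) with bounded steps, from some posture, whenever $\vartheta<1/9$.*

**Proof.** The function (19) is analytic and periodic. It vanishes at a posture with $\sin\theta_2\ne0$. There the kinematic Jacobian $J$ has determinant $l_1l_2\sin\theta_2\ne0$, so $\nabla^2f=J^TJ$ is positive definite.

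Let $\phi_1,\phi_2$ be the angles that the rods make with $-r_d$. Up to an additive constant,

$$f=l_1l_2\cos(\phi_1-\phi_2)+\|r_d\|(l_1\cos\phi_1+l_2\cos\phi_2).$$

This has a nondegenerate maximum at $\phi_1=\phi_2=0$. Theorems 2.7 and 2.8 therefore apply. The error stays bounded away from zero because $\|\nabla f\|\le\|J\|\sqrt{2f}$ and $J$ is bounded. □

Abubakar et al. (2022) use $l_1=l_2=1$ and the targets

$$r_d=\left(1.5+0.2\sin\psi,\ \tfrac{\sqrt3}2+0.2\sin(2\psi+\pi/3)\right),\qquad\psi\in\mathbb R.$$

If $\sin\psi\le0.9$, then $\|r_d\|^2\le1.68^2+1.07^2<4$. If $\sin\psi>0.9$, then $\sin(2\psi+\pi/3)<0$ and $\|r_d\|^2\le1.7^2+0.75<4$. Also $\|r_d\|\ge1.3$. So Corollary 3.1 holds at every point of their Lissajous curve. Part (iii) includes the value $\vartheta=10^{-4}$ that they use with the strong Wolfe search.

This does not contradict their theorems, which assume a bounded level set, or their arm experiment, which uses rule (4). That rule forces $\sum_k\|s_k\|^2<\infty$ and so excludes the runs constructed here. Proposition 2.9 also protects exact Wolfe steps from a sufficiently accurate warm start.

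## 4. Conclusions

For NMLS and the methods of Remark 2.2, the Wolfe conditions fail to guarantee convergence on every periodic Morse function of at least two variables. This remains true when each step is a nondegenerate local minimizer along its search line. In two variables it remains true with bounded steps when $\vartheta<1/9$. The two-joint arm is a concrete instance, so the two line searches proposed for NMLS are not interchangeable in that application.

We have not shown that any particular line search code selects these steps, or that $1/9$ is the best constant for bounded steps.
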